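\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\title{Vertex Deletion and the WL Hierarchy:\\ A Step Down at Every Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Deck}{\operatorname{Deck}}
\newcommand{\spl}{\operatorname{split}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\maketitle

\begin{abstract}
A common way to strengthen a graph invariant is to evaluate it on all vertex-deleted subgraphs. For the $k$-dimensional Weisfeiler--Leman test ($k$-WL), the result is the $k$-WL deck. The WL-Deck Separation conjecture predicts that this deck is as strong as $(k{+}1)$-WL. The weaker assertion that it is at least as strong as $k$-WL itself is the $k$-dimensional form of the Kelly--Ulam reconstruction conjecture, and it coincides with that conjecture when $k$ is the number of vertices.

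We show that the weaker assertion is false in every dimension. We prove: (i) for every $k \geq 1$ there are infinitely many pairs of connected graphs of bounded degree that are distinguished by $k$-WL and have the same $k$-WL deck (Descent Theorem), and on $n$ vertices the dimension can be as large as $\exp(\Omega(\sqrt{\log n}))$; and (ii) for counting a fixed pattern in large graphs of bounded degree, one extra dimension on the deck always suffices, so that in this setting deletion costs exactly one level. It follows from (i) that $\Delta$-DRESS fails on graphs that color refinement distinguishes.
\end{abstract}

\section{Introduction}

\subsection{Background: Decks and the WL Hierarchy}

The \emph{cards} of a graph $G$ are its subgraphs $G-v$, and their multiset is the \emph{deck}. Reconstruction GNNs \cite{cotta}, ESAN \cite{esan} and $\Delta$-DRESS \cite{dress} all run a refinement procedure on each card and aggregate the results. The motivation is that a missing vertex breaks symmetry, much as an individualized vertex does.

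Castrillo Velilla \cite{source} turned this motivation into the \emph{WL-Deck Separation conjecture}: if $(k{+}1)$-WL distinguishes two graphs, then the multisets of $k$-WL classes of their cards differ. That paper identifies the gap between deletion and individualization as the obstacle to a proof.

The gap raises a more basic question. An individualized copy of $G$ still contains $G$, so individualization never loses information. A card does not contain $G$.
\begin{quote}
\emph{Do the $k$-WL classes of the cards determine the $k$-WL class of the graph?}
\end{quote}
On graphs with at most $k$ vertices, $k$-WL equivalence is isomorphism. A positive answer for infinitely many $k$ (and graphs with at least three vertices) would therefore prove the reconstruction conjecture \cite{kelly}.

\subsection{Evidence from Earlier Work}

For $k=1$ the question is discussed by Scheinerman and Ullman \cite[Section~6.8]{su}. Cotta, Morris and Ribeiro \cite{cotta} conjectured a positive answer. Arvind, K\"obler and Verbitsky \cite{akv} record the question as open, and prove that the $1$-WL classes of the cards determine connectedness.

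Several separations are known nearby. Qian et al.\ \cite{qian} separate color refinement with $k$ marked vertices from $(k{+}1)$-WL. Ra{\ss}mann, Schindling and Schweitzer \cite{rss} show that variables that cannot be requantified do not compensate for one that can. For colored graphs, this already excludes the gain of a full level, whether by deletion or by individualization. Such arguments cannot exhibit a \emph{loss}, because they apply to individualization too. Papp and Wattenhofer \cite{papp} show that marking is stronger than removal for the local views of message-passing networks. Ivanov \cite{ivanov} constructs non-isomorphic graphs in which a $1-o(1)$ fraction of the cards can be matched by isomorphisms. The question above requires every card to be matched.

\subsection{Contribution of This Paper}

We answer the question for all $k$. The proofs use no result of \cite{source} or \cite{dress}.

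\begin{enumerate}
\item \textbf{(Negative, every dimension).} For no $k \geq 1$ does the $k$-WL deck determine the $k$-WL class (Descent Theorem~\ref{thm:descent}). The counterexamples have degree polynomial in $k$ and can have order quasi-polynomial in $k$. Thus WL-Deck Separation fails even with $k$ in place of $k+1$.
\item \textbf{(Positive, sparse graphs).} In large graphs of bounded degree, the $(k{+}1)$-WL deck determines the number of homomorphisms from any fixed graph of treewidth at most $k$ (Theorem~\ref{thm:kelly}). By the Descent Theorem, $k+1$ cannot be lowered to $k$.
\item \textbf{(DRESS).} $\Delta$-DRESS does not dominate color refinement (Corollary~\ref{cor:dress}).
\end{enumerate}

\section{Preliminaries}

\subsection{WL and Treewidth}

Graphs are finite, simple and uncolored. We number the hierarchy so that $1$-WL is color refinement and $k$-WL corresponds to counting logic with $k+1$ variables. Since our results hold for all $k\geq1$, they also cover the other common numbering, which is shifted by one. We write $G \equiv_k H$ if $k$-WL does not distinguish $G$ from $H$, and $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. We use two published theorems.

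\begin{theorem}[\cite{dvorak,dgr}]
\label{thm:hom}
$G \equiv_k H$ if and only if $\hom(F,G)=\hom(F,H)$ for every graph $F$ of treewidth at most $k$.
\end{theorem}

\begin{theorem}[\cite{st}]
\label{thm:haven}
A graph $R$ of treewidth at least $k+1$ has a \emph{haven}: a map $\beta$ that assigns to each set $U$ of at most $k+1$ vertices the vertex set of a component of $R-U$, such that $U' \subseteq U$ implies $\beta(U) \subseteq \beta(U')$.
\end{theorem}

\subsection{DRESS}

DRESS \cite{dress} adds a loop at each vertex, starts from a constant positive value on the edges, and iterates
\begin{equation}
\label{eq:dress}
d_{uv}^{(t+1)} = \frac{\sum_{x \in N[u] \cap N[v]} \bigl(d_{ux}^{(t)} + d_{xv}^{(t)}\bigr)}
{\bigl(\sum_{x \in N[u]} d_{ux}^{(t)}\bigr)^{1/2}\bigl(\sum_{x \in N[v]} d_{vx}^{(t)}\bigr)^{1/2}},
\end{equation}
where $N[u]$ is the closed neighborhood. Its fingerprint is the multiset of limiting edge values. The $\Delta$-DRESS fingerprint of a graph is the multiset of the fingerprints of its cards.

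\section{The \texorpdfstring{$k$}{k}-WL Deck}

\begin{definition}[$k$-WL deck]
Let $[G]_k$ be the $\equiv_k$-class of $G$. The $k$-WL deck of $G$ is the multiset
\[
\Deck_k(G) = \{\!\{\, [G-v]_k : v \in V(G) \,\}\!\}.
\]
\end{definition}

Consider any method that applies an invariant no stronger than $k$-WL to each card separately and then aggregates the multiset of results. Its output is a function of $\Deck_k(G)$.

\section{The Position of the Deck in the Weisfeiler--Leman Hierarchy}

Our main result is proved in Section~\ref{sec:proof}. All implied constants are absolute.

\begin{theorem}[Descent]
\label{thm:descent}
For every $k \geq 1$ there are arbitrarily large connected triangle-free graphs $G$ and $H$ such that
\[
\Deck_k(G) = \Deck_k(H) \qquad\text{and}\qquad G \not\equiv_k H .
\]
They have maximum degree $(k+1)^{O(1)}$, and $\hom(F,G) \neq \hom(F,H)$ for some $F$ of treewidth at most $k$ with $O(k^2\log(k+1))$ vertices. One such pair has $\exp(O(\log^2(k+1)))$ vertices.
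\end{theorem}

The $k$-WL class of $G$ with $v$ individualized determines both $[G]_k$ and $[G-v]_k$. Hence deletion is strictly weaker than individualization at every level. For DRESS we obtain the following.

\begin{corollary}
\label{cor:dress}
There are arbitrarily large connected graphs that are distinguished by color refinement and have the same $\Delta$-DRESS fingerprint.
\end{corollary}

\begin{proof}
Take $G$ and $H$ from Theorem~\ref{thm:descent} with $k=1$. Let $C \equiv_1 C'$ be matched cards, and consider the stable coloring of their disjoint union. There are no triangles, so $N[u]\cap N[v]=\{u,v\}$ for each edge $uv$. By induction on $t$ in \eqref{eq:dress}, the value of an edge at time $t$ depends only on the colors of its ends, and all loops have the same value. The graphs $C$ and $C'$ have equally many edges with any given pair of end colors. So their multisets of values agree at every iteration, and their fingerprints agree.
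\end{proof}

In particular, the inequality $\Delta$-DRESS $\geq$ $3$-WL, stated conditionally in \cite{source}, is false.

\section{What Remains of the Bridge: Sparse Case}

Kelly's lemma \cite{kelly} implies that the ordinary deck of $G$ determines $\hom(F,G)$ whenever $F$ has fewer vertices than $G$. The following version of it holds for WL decks.

\begin{theorem}[WL Kelly Lemma]
\label{thm:kelly}
Let $F$ have $m$ vertices and treewidth at most $k$. Let $G$ and $H$ have $n$ vertices and maximum degree at most $\rho$, where $\rho\geq1$ and $n > m^2\rho^{m-1}$. If $\Deck_{k+1}(G)=\Deck_{k+1}(H)$, then $\hom(F,G)=\hom(F,H)$.
\end{theorem}

\begin{proof}
Homomorphism counts multiply over the components of $F$, so assume that $F$ is connected. Put $\sigma(G)=\sum_{\varphi} |\varphi(V(F))|$, summed over all homomorphisms $\varphi\colon F\to G$. Double counting gives
\[
\sum_{v} \hom(F,G-v) = n\hom(F,G)-\sigma(G).
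\]
The left side is the same for $G$ and $H$, so
\begin{equation}
\label{eq:kelly}
n\bigl(\hom(F,G)-\hom(F,H)\bigr)=\sigma(G)-\sigma(H).
\end{equation}
By inclusion--exclusion, $\sigma(G)=\sum_S (-1)^{|S|+1}\hom(F/S,G)$. Here $S$ ranges over the nonempty independent sets of $F$, and $F/S$ is obtained by identifying the vertices of $S$. Each $F/S$ has treewidth at most $k+1$. Therefore $\sigma(G-v)=\sigma(H-v')$ for any one pair of matched cards.

At most $m\rho^{m-1}$ homomorphisms from $F$ use a given vertex. So $\sigma(G)-\sigma(G-v)$ and $\sigma(H)-\sigma(H-v')$ both lie between $0$ and $m^2\rho^{m-1}$. The right side of \eqref{eq:kelly} is thus a multiple of $n$ of absolute value less than $n$, and it vanishes.
\end{proof}

For fixed $k$, Theorem~\ref{thm:descent} involves only finitely many patterns $F$, so one of them separates arbitrarily large pairs of bounded degree. Hence $\Deck_{k+1}$ cannot be replaced by $\Deck_k$ in Theorem~\ref{thm:kelly}, however large $n$ is.

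\section{The Descent Theorem: Proof}
\label{sec:proof}

We build a regular graph whose vertices are divided into fibers, indexed by a group. Each fiber carries a bit that $k$-WL cannot read. Deleting one vertex reveals the bit of its fiber, and deleting vertices from two fibers reveals just those two bits. Deleting two vertices of the \emph{same} fiber reveals nothing.

For $G$, we give one fiber the bit $0$ and all others the bit $1$, and we delete a vertex from the exceptional fiber. For $H$, we do the same with $0$ and $1$ exchanged. Then $G$ shows a $0$ and $H$ shows a $1$. A card of either graph shows one $0$ and one $1$, or else nothing, and it does not record which of its two missing vertices was deleted first.

The proof has four parts: the construction, a Closure Lemma that limits the interaction between bits, a Hidden Bit Lemma, and the comparison of the decks. The gadgets are those of Cai, F\"urer and Immerman \cite{cfi}, in the form used by F\"urer \cite{furer}. Pairing $z$ with $z^{-1}$ in a Cayley graph with a vertex removed comes from the work of Kimble, Schwenk and Stockmeyer \cite{kss} on pseudosimilar vertices. The analysis of parity gadgets by homomorphism counts follows the approach of Roberson \cite{roberson} and Neuen \cite{neuen}, and the closure argument is modeled on those of proof complexity \cite{ar}.

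\subsection{The Construction}

Fix $k\geq 1$ and put $K=k+3$.

\paragraph{The template.}
The $(k{+}1)\times(k{+}1)$ grid has treewidth $k+1$. Let $R$ be a minimal subgraph of it with treewidth $k+1$. It is $2$-connected, since the treewidth of a graph is attained on a maximal subgraph without cut vertices. Fix an edge $pq$ of $R$. The graph $R-pq$ is connected and has treewidth at most $k$.

Let $d$ be the least positive integer with $2^d>(8d(k+1)^2)^{360}$. Then $d>12$ and $d=O(\log(k+1))$. Take $d$ copies $J_1,\dots,J_d$ of $R-pq$, called \emph{blocks}. Glue them into a chain at \emph{terminals} $p_0,\dots,p_d$, so that the vertices $p$ and $q$ of $J_i$ become $p_{i-1}$ and $p_i$. Add a \emph{hub} $o$ adjacent to all terminals. The result is the \emph{template} $B$, with $N=O(dk^2)$ vertices.

The graph $B-o$ has treewidth at most $k$. The template is triangle-free, and every vertex except $o$ has degree at most $7$. It is $2$-connected, because each block together with $o$ is a subdivision of $R$, and consecutive subdivisions share two vertices.

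\paragraph{The vectors.}
Let $W=\F_2^d$, with standard basis $b_1,\dots,b_d$, and put $b_0=b_{d+1}=0$. Form a list that starts with $b_1,\dots,b_d$ and continues with $\deg(v)-1$ vectors for each vertex $v\neq o$ of $B$. The list has fewer than $8d(k+1)^2$ entries. By the choice of $d$, we can choose each new entry so that it is not a sum of at most $359$ earlier ones. Then
\begin{equation}
\label{eq:indep}
\text{no nonempty set of at most $360$ entries of the list sums to zero.}
\end{equation}
We assign a nonzero vector $\lambda_{v,e}$ to each vertex $v$ of $B$ and each edge $e$ at $v$. For $v\neq o$, these are the $\deg(v)-1$ entries of $v$ together with their sum. For the hub, put $\lambda_{o,op_i}=b_i+b_{i+1}$ for $0\leq i\leq d$, and call $b_1,\dots,b_d$ the entries of $o$. For any set $E'$ of edges at $v$, the vector $\sum_{e\in E'}\lambda_{v,e}$ is the sum of a set of entries of $v$. This set is empty exactly when $E'$ contains all or none of the edges at $v$. At the hub, if $\varepsilon_i\in\F_2$ indicates whether $op_i\in E'$, the vector is
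\begin{equation}
\label{eq:hub}
\sum_{i=1}^d(\varepsilon_{i-1}+\varepsilon_i)\,b_i .
\end{equation}

\paragraph{The base graph.}
Let $g\geq 4\lceil\log_2(4K)\rceil$ be an integer. We use Margulis's method \cite{margulis} to obtain a group without short relations. The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group. Hence so do the conjugates
\[
\begin{pmatrix}1&2\\0&1\end{pmatrix}^{i}\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}1&2\\0&1\end{pmatrix}^{-i}
=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad 1\leq i\leq N.
\]
A word of length at most $g$ in them has entries of absolute value at most $(16N^2)^g/2$. Reduce them modulo a prime between $(16N^2)^g$ and $2(16N^2)^g$, and name the results $\gamma_v$, $v\in V(B)$. No nonempty reduced word of length at most $g$ in the $\gamma_v$ is the identity.

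Let $\Gamma$ be the group generated by the elements $\gamma_o^{-1}\gamma_v$. It has order $N^{O(g)}$, and its order tends to infinity with $g$. We call its elements \emph{points}. For each $w\in\Gamma$, place a \emph{copy} $B_w$ of the template on the points by the map $v\mapsto w\gamma_o^{-1}\gamma_v$. We call $v$ the \emph{role} of its image in that copy. The hub of $B_w$ is $w$, and every point has each role in exactly one copy.

Moving inside a copy from role $u$ to role $v$ multiplies a point on the right by $\gamma_u^{-1}\gamma_v$. So a cycle in the incidence graph of points and copies gives a reduced word of the same length that equals the identity. The incidence graph therefore has girth greater than $g$. In particular, two copies share at most one point.

The \emph{base graph} $Y$ is the union of the copies. It is simple, connected, triangle-free and $2|E(B)|$-regular. Its edge set is partitioned into the sets $Z_w=E(B_w)$. For an edge $e$ of $Y$ with an end $y$, let $\lambda(y,e)$ be the corresponding vector of the template. Left multiplication by $\Gamma$ preserves all of this structure.

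\paragraph{The twisted graphs.}
For $c\in\F_2^{E(Y)}$, let $X_c$ have vertex set $\Gamma\times W$. For each edge $e=yz$ of $Y$, join $(y,\xi)$ to $(z,\eta)$ whenever
\[
\lambda(y,e)\cdot\xi+\lambda(z,e)\cdot\eta=c(e).
\]
The sets $\{y\}\times W$ are the \emph{fibers}. The graph $X_c$ is triangle-free and regular of degree $\rho=2^d|E(B)|=(k+1)^{O(1)}$.

Fix an edge of $B$. Given \emph{bits} $h\colon\Gamma\to\F_2$, let $c_h$ have the value $h(w)$ on the image of this edge in $B_w$, for each $w$, and the value $0$ on all other edges. Write $X_h$ for $X_{c_h}$. Let $\delta_z$ be the indicator function of a point $z$, and let $\overline{\delta}_z=1+\delta_z$. With $a=(1,0)\in\Gamma\times W$, our graphs are
\begin{equation}
\label{eq:GH}
G=X_{\overline{\delta}_1}-a,\qquad H=X_{\delta_1}-a .
\end{equation}

\subsection{Closure Lemma}

We identify subsets of $E(Y)$ with vectors over $\F_2$. For $D\subseteq E(Y)$ and a point $y$, put
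\[
\partial_yD=\sum_{e\in D,\ y\in e}\lambda(y,e).
\]
We say that $D$ \emph{splits} $y$ in a copy if it contains some, but not all, of the edges of that copy at $y$. Let $\spl(D)$ be the set of points that are split in at least one copy. Then $\spl(D+D')\subseteq\spl(D)\cup\spl(D')$. Since $B$ is $2$-connected,
\begin{equation}
\label{eq:two}
\text{if $D$ splits at most one point in $B_w$, then $D\cap Z_w$ is $\emptyset$ or $Z_w$.}
\end{equation}

A split point can have $\partial_yD=0$, because the contributions of different copies may cancel. We show that this needs many other split points nearby. Let $\Omega\subseteq\Gamma$ and $y\in\Omega$. The copy $B_y$ gives $y$ the weight $|B_y\cap\Omega|-1$. Any other copy through $y$ gives it weight $1$ if it contains a second point of $\Omega$, and weight $0$ otherwise. Call $y$ \emph{crowded in $\Omega$} if its total weight exceeds $60$. A crowded point remains crowded when $\Omega$ grows.

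\begin{lemma}[Cancellation]
\label{lem:cancel}
If $y\in\spl(D)\subseteq\Omega$ and $\partial_yD=0$, then $y$ is crowded in $\Omega$.
\end{lemma}

\begin{proof}
Only copies in which $y$ is split contribute to $\partial_yD$. By \eqref{eq:two}, each of them contains a second point of $\Omega$. A copy other than $B_y$ contributes a sum of at most $6$ entries of the list. The contribution of $B_y$ is \eqref{eq:hub}. If $\varepsilon_{i-1}\neq\varepsilon_i$, then the connected block $J_i$ contains a split point. A point lies in at most two blocks, so $B_y$ contributes at most $2(|B_y\cap\Omega|-1)$ entries.

The point $y$ has different roles in different copies, so no entry is used twice. Thus $\partial_yD$ is the sum of a nonempty set of entries, whose size is at most six times the weight of $y$. Now apply \eqref{eq:indep}.
\end{proof}

Fix a set $P$ of at most two points. Given a set $U$ of at most $k+1$ points, call $\Omega$ \emph{$U$-supported} if $U\cup P\subseteq\Omega$, $|\Omega|\leq 2K$, and every point of $\Omega\setminus(U\cup P)$ is crowded in $\Omega$.

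\begin{lemma}[Closure]
\label{lem:closure}
There is a $U$-supported set $\cl(U)$ that contains every $U$-supported set. If $U'\subseteq U$, then $\cl(U')\subseteq\cl(U)$. For every point $w$,
\begin{equation}
\label{eq:closure}
\bigl|\cl(U)\setminus(U\cup P\cup\{w\})\bigr|\leq\frac{|U\setminus B_w|+2}{4}.
\end{equation}
In particular, $\cl(\emptyset)=P$.
\end{lemma}

\begin{proof}
\textit{Step 1 (sparsity).} Let $I(\Omega)$ be the sum of $|C\cap\Omega|$ over the copies $C$ with $|C\cap\Omega|\geq2$. We claim that $I(\Omega)\leq4|\Omega|$ when $|\Omega|\leq4K$. Put a spanning star on each of these sets $C\cap\Omega$. This gives a simple graph on $\Omega$ with at least $I(\Omega)/2$ edges. If it has more than $2|\Omega|$ edges, it has a subgraph of minimum degree at least $3$, and hence a cycle of length at most $2\lceil\log_2(4K)\rceil$. That cycle does not lie in one star, so it yields a cycle of length at most $g$ in the incidence graph. This is a contradiction.

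\textit{Step 2 (unions).} A copy $C$ gives out total weight at most $2|C\cap\Omega|$, and gives out none unless $|C\cap\Omega|\geq2$. So if $|\Omega|\leq4K$, the total weight is at most $8|\Omega|$, and at most half of the points are crowded.

Let $U'\subseteq U$, and let $\Omega$ be the union of a $U$-supported set and a $U'$-supported set. It has at most $4K$ points, and all but at most $K$ of them are crowded. Hence $|\Omega|\leq2K$, and $\Omega$ is $U$-supported. Since $U\cup P$ is $U$-supported, this proves both existence and monotonicity.

\textit{Step 3 (counting outside one copy).} Let $\Omega=\cl(U)$ and $\Omega'=\Omega\setminus B_w$. By Step~1, the copies disjoint from $B_w$ contribute at most $4|\Omega'|$ to $I(\Omega)$. Any other copy $C\neq B_w$ meets $B_w$ in one point, so it contributes at most $2|C\cap\Omega'|$. Each point of $\Omega'$ lies in at most one such copy, because the incidence graph has girth greater than $6$. The copies other than $B_w$ therefore contribute at most $6|\Omega'|$ to $I(\Omega)$, and give out weight at most $12|\Omega'|$.

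Let $s$ be the left side of \eqref{eq:closure}. Each of the $s$ points counted there is crowded and receives weight at most $1$ from $B_w$. Thus
\[
60s\leq12|\Omega'|\leq12\bigl(|U\setminus B_w|+2+s\bigr),
\]
which gives \eqref{eq:closure}. Taking $U=\emptyset$ and two different points $w$ gives $\cl(\emptyset)=P$.
\end{proof}

\subsection{Hidden Bit Lemma}

We first describe how homomorphism counts depend on $c$. For a homomorphism $\psi\colon F\to Y$, a set $f\subseteq E(F)$ and a vertex $x$ of $F$, put
\[
\psi_*f=\sum_{e\in f}\{\psi(e)\}\in\F_2^{E(Y)},\qquad
\dv_f(x)=\sum_{e\in f,\ x\in e}\lambda(\psi(x),\psi(e))\in W .
\]
For $M\subseteq\Gamma\times W$, let $\widehat M(y,\alpha)=\sum_{\xi:(y,\xi)\in M}(-1)^{\alpha\cdot\xi}$. Given sets $M_x\subseteq\Gamma\times W$, the number of homomorphisms $F\to X_c$ that send each $x$ into $M_x$ is
\begin{equation}
\label{eq:fourier}
2^{-|E(F)|}\sum_{\psi\colon F\to Y}\ \sum_{f\subseteq E(F)}(-1)^{c\cdot\psi_*f}\prod_{x\in V(F)}\widehat{M_x}\bigl(\psi(x),\dv_f(x)\bigr).
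\end{equation}
To see this, fix the projection $\psi$ of the homomorphism to $Y$. Each edge of $F$ imposes an equation $\ell=0$ over $\F_2$, whose indicator is $(1+(-1)^\ell)/2$. Expand the product of the indicators and sum over the fiber coordinates.

If $M$ contains the whole fiber of $y$, then $\widehat M(y,\alpha)=0$ unless $\alpha=0$. If $M$ omits exactly the two vertices $(y,0)$ and $(y,t)$ of that fiber, then $\widehat M(y,\alpha)=0$ unless $\alpha\in t^\perp$. This motivates the next definition.

\begin{definition}[Pinning, visible set]
A \emph{pinning} is a family of subspaces $A_y\subseteq W$, $y\in\Gamma$, whose set of \emph{pins} $P=\{y:A_y\neq0\}$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $|P|\leq2$, and $A_y=W$ for each $y\in P$;
\item[(b)] $P=\{y\}$, and $A_y$ is a hyperplane.
\end{enumerate}
A set $D\subseteq E(Y)$ is \emph{visible} if $D=\psi_*f$ for some $F$ of treewidth at most $k$, some homomorphism $\psi\colon F\to Y$, and some $f\subseteq E(F)$ with $\dv_f(x)\in A_{\psi(x)}$ for all $x\in V(F)$.
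\end{definition}

\begin{lemma}[Hidden Bit]
\label{lem:hidden}
Fix a pinning.
\begin{enumerate}
\item[(i)] Every visible set $D$ satisfies $\spl(D)\subseteq P$.
\item[(ii)] If $A_w\neq W$, then $B_w$ has an edge $e_w$ that belongs to no visible set.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F,\psi,f$ witness that $D$ is visible. Take a rooted tree decomposition of $F$ with bags of size at most $k+1$, and assign each edge of $F$ to one node whose bag contains both its ends. For a node $\tau$, let $U_\tau$ be the image under $\psi$ of its bag. Let $S_\tau$ be the image of the intersection of its bag with the parent bag, with $S_\tau=\emptyset$ at the root. Let $f_\tau$ consist of the edges of $f$ assigned to $\tau$ or to its descendants, and put $D_\tau=\psi_*f_\tau$. At the root, $D_\tau=D$.

The set $D_\tau$ is the sum of the sets $D_{\tau'}$ over the children $\tau'$ of $\tau$, and of some single edges with both ends in $U_\tau$. Both $S_\tau$ and every $S_{\tau'}$ lie in $U_\tau$. If a vertex $x$ is not in both the bag of $\tau$ and the parent bag, then $f_\tau$ contains all or none of the edges of $f$ at $x$. Hence
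\begin{equation}
\label{eq:boundary}
\partial_yD_\tau=\sum_{x\in\psi^{-1}(y)}\dv_{f_\tau}(x)\in A_y\qquad\text{for all }y\notin S_\tau.
\end{equation}

\textit{Step 1 (split points).} We prove by induction from the leaves that
\begin{equation}
\label{eq:split}
\spl(D_\tau)\subseteq\cl(S_\tau).
\end{equation}
By the inductive hypothesis and monotonicity, the set $\Omega=\spl(D_\tau)\cup S_\tau\cup P$ lies in $\cl(U_\tau)$. So $|\Omega|\leq2K$. By \eqref{eq:boundary} and Lemma~\ref{lem:cancel}, every point of $\Omega\setminus(S_\tau\cup P)$ is crowded in $\Omega$. Thus $\Omega$ is $S_\tau$-supported, which proves \eqref{eq:split}. At the root this is statement (i).

\textit{Step 2 (choosing a block).} Fix $w$ with $A_w\neq W$. For each pin $z\neq w$, define a subspace $L_z$ of dimension at most $6$ as follows.
\begin{itemize}
\item If $z\in B_w$, then $L_z$ is spanned by those $b_i$ for which $z$ lies in the $i$th block of $B_w$.
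\item If some other copy contains both $w$ and $z$, then $L_z$ is spanned by the entries of the role of $w$ in that copy.
\item Otherwise $L_z=0$.
\end{itemize}
Put $L=A_w+\sum_zL_z$. If $w\in P$, the pinning has type (b) and $L=A_w$. If $w\notin P$, then $\dim L\leq12<d$. In both cases we can choose $j$ with $b_j\notin L$. This choice depends only on $w$ and the pinning.

Let $J$ be the point set of the $j$th block of $B_w$. It contains neither $w$ nor a pin. Identify $J$ with $V(R)$, so that its terminals are $p$ and $q$, and fix a haven $\beta$ of $R$. For $|U|\leq k+1$, define
\[
\pi(U)=\begin{cases}\cl(U)\cap J&\text{if }U\subseteq J,\\ (\cl(U)\cap J)\cup\{p\}&\text{otherwise.}\end{cases}
\]
The map $\pi$ is monotone. We check that $|\pi(U)|\leq|U|$. Put $m=|U\setminus J|$. By \eqref{eq:closure}, the closure adds at most $\lfloor(m+2)/4\rfloor$ points of $J$ to $U$. This number is $0$ if $m=0$, and at most $m-1$ if $m\geq1$, which leaves room for $p$. So $\beta(\pi(U))$ is defined.

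\textit{Step 3 (following the haven).} We prove by induction from the leaves that
\begin{equation}
\label{eq:avoid}
\text{$D_\tau$ contains no edge of $B_w$ with an end in $\beta(\pi(S_\tau))$.}
\end{equation}
Put $Q_0=\beta(\pi(U_\tau))$ and $Q=\beta(\pi(S_\tau))$, so that $\emptyset\neq Q_0\subseteq Q$. The set $Q_0$ is disjoint from $U_\tau$ and lies in $\beta(\pi(S_{\tau'}))$ for every child $\tau'$. By the inductive hypothesis, $D_\tau$ contains no edge of $B_w$ with an end in $Q_0$.

By \eqref{eq:split}, no point of $Q$ is split by $D_\tau$. Give such a point the value $1$ if $D_\tau$ contains all its edges in $B_w$, and the value $0$ if it contains none. The value is $0$ on $Q_0$, and $Q$ is connected in $R$. So it suffices to show that points of $Q$ adjacent in $R$ have the same value. This is immediate for every edge other than $pq$, since such an edge also belongs to $B_w$.

Suppose then that $p,q\in Q$. Since $p\notin\pi(S_\tau)$, we have $S_\tau\subseteq J$, and in fact $S_\tau\subseteq J\setminus\{p,q\}$. By \eqref{eq:closure}, \eqref{eq:boundary} and \eqref{eq:split},
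\[
\spl(D_\tau)\subseteq S_\tau\cup P\cup\{w\},\qquad\partial_wD_\tau\in A_w\subseteq L .
\]
Consider the contributions to $\partial_wD_\tau$. If $w$ is split in a copy other than $B_w$, then by \eqref{eq:two} that copy has a second split point. This point lies outside $B_w$, so it is a pin $z$, and the contribution of the copy lies in $L_z$.

The contribution of $B_w$ has the form \eqref{eq:hub}. If $i\neq j$ and $\varepsilon_{i-1}\neq\varepsilon_i$, then the $i$th block contains a split point. This block is disjoint from $S_\tau\cup\{w\}$, so the point is a pin, and $b_i\in L$.

It follows that $(\varepsilon_{j-1}+\varepsilon_j)b_j\in L$. As $b_j\notin L$, we get $\varepsilon_{j-1}=\varepsilon_j$. These two numbers are the values of $p$ and $q$, so \eqref{eq:avoid} holds.

Finally, let $e_w$ be any edge of $B_w$ with an end in $\beta(\emptyset)$. This choice does not depend on $D$, and \eqref{eq:avoid} at the root gives $e_w\notin D$.
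\end{proof}

For a given pinning, fix the edges $e_w$ and define
\[
\mathcal D=\{D\subseteq E(Y):\ \spl(D)\subseteq P,\ \text{and } e_w\notin D\text{ whenever }A_w\neq W\}.
\]
This is a vector space that contains every visible set. By \eqref{eq:two},
\begin{equation}
\label{eq:closed}
D\in\mathcal D\ \text{ and }\ |\spl(D)|\leq1\quad\Longrightarrow\quad D\in\operatorname{span}\{Z_w:A_w=W\}.
\end{equation}

\subsection{Descent Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
Let $G$ and $H$ be the graphs in \eqref{eq:GH}. Note that $c_h\cdot Z_w=h(w)$.

\textit{Step 1 (cards in the exceptional fiber).} Let $0\neq t\in W$. Both $G-(1,t)$ and $H-(1,t)$ have the form $X_c-\{(1,0),(1,t)\}$. Use the pinning with $P=\{1\}$ and $A_1=t^\perp$. By \eqref{eq:closed}, $\mathcal D=0$. So for $F$ of treewidth at most $k$, every nonzero term in the count \eqref{eq:fourier} of homomorphisms to this graph has $\psi_*f=0$. The count is independent of $c$, and Theorem~\ref{thm:hom} gives $G-(1,t)\equiv_kH-(1,t)$.

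\textit{Step 2 (all other cards).} Fix a point $z\neq1$. We match the cards of $G$ in the fiber of $z$ with the cards of $H$ in the fiber of $z^{-1}$. Use the pinning with $A_1=A_z=W$, and put $T=\{(1,0),(z,0)\}$. By \eqref{eq:fourier} and Theorem~\ref{thm:hom}, the class $[X_c-T]_k$ depends only on the linear functional $D\mapsto c\cdot D$ on $\mathcal D$.

Translating the fiber of a point $y$ by $\xi$ is an isomorphism from $X_c$ to $X_{c'}$, where $c'\cdot D=c\cdot D+\xi\cdot\partial_yD$ for all $D$. So $G-(z,\xi)$ is isomorphic to a graph $X_{c'}-T$ with functional
\[
\Phi_\xi(D)=c_{\overline{\delta}_1}\cdot D+\xi\cdot\partial_zD .
\]
Left multiplication by $z$ takes $H-(z^{-1},\eta)$ to $X_{\delta_z}-\{(z,0),(1,\eta)\}$. So this card is isomorphic to a graph $X_{c''}-T$ with functional
\[
\Psi_\eta(D)=c_{\delta_z}\cdot D+\eta\cdot\partial_1D .
\]

Let $\mathcal D_0=\operatorname{span}\{Z_1,Z_z\}\subseteq\mathcal D$. We claim that $\mathcal D_0$ is the kernel of $\partial_z$ on $\mathcal D$. Clearly $\partial_z$ vanishes on $\mathcal D_0$. Conversely, let $D\in\mathcal D$ satisfy $\partial_zD=0$. No point is crowded in the two-point set $P$, so Lemma~\ref{lem:cancel} gives $z\notin\spl(D)$. Then \eqref{eq:closed} gives $D\in\mathcal D_0$. In the same way, $\mathcal D_0$ is the kernel of $\partial_1$ on $\mathcal D$.

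Hence $\xi\mapsto\xi\cdot\partial_z$ and $\eta\mapsto\eta\cdot\partial_1$ are both linear surjections from $W$ onto the space of functionals on $\mathcal D$ that vanish on $\mathcal D_0$. Moreover, $\Phi_0$ and $\Psi_0$ agree on $\mathcal D_0$: both send $Z_1$ to $0$ and $Z_z$ to $1$. Therefore
\[
\{\!\{\Phi_\xi:\xi\in W\}\!\}=\{\!\{\Psi_\eta:\eta\in W\}\!\}.
\]
This matches the two fibers. Since $z\mapsto z^{-1}$ permutes $\Gamma\setminus\{1\}$, Steps 1 and 2 together give $\Deck_k(G)=\Deck_k(H)$.

\textit{Step 3 (the graphs are distinguished).} Let $\nu(h)$ be the number of homomorphisms from $B-o$ to $X_h$ that send every terminal to a neighbor of $a$. Form $B'$ from $B-o$ by attaching a new leaf to each terminal. Then $B'$ has treewidth at most $k$, and $\nu(h)$ counts the homomorphisms $B'\to X_h$ that send all new leaves to $a$.

Apply \eqref{eq:fourier} with $M_x=\{a\}$ for the new leaves and $M_x=\Gamma\times W$ for the other vertices. Every factor $\widehat{M_x}$ is nonnegative. In each nonzero term, $\psi_*f$ is visible for the pinning with $P=\{1\}$ and $A_1=W$, so it equals $\emptyset$ or $Z_1$ by \eqref{eq:closed}. The value $Z_1$ does occur in a nonzero term: take the natural map from $B'$ onto $B_1$, and $f=E(B')$. Thus
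\[
\nu(h)=\nu_0+(-1)^{h(1)}\nu_1,
\]
where $\nu_0$ and $\nu_1$ do not depend on $h$, and $\nu_1>0$. In particular, $\nu(\overline{\delta}_1)\neq\nu(\delta_1)$.

We now express $\nu(h)$ in terms of $X_h-a$. Classify the homomorphisms from $B-o$ by the preimage $S$ of $a$, which is an independent set containing no terminal. For a given $S$, we must count the homomorphisms from $B-o-S$ to $X_h-a$ that send the terminals and the neighbors of $S$ to former neighbors of $a$. Since $X_h$ is $\rho$-regular, the indicator of these former neighbors is the function $\rho-\deg$ on $X_h-a$. Expand the product of the indicators. Each factor $\deg$ amounts to attaching a leaf to the pattern.

So $\nu(h)$ is a linear combination of numbers $\hom(F,X_h-a)$, with coefficients independent of $h$. Each $F$ in it has treewidth at most $k$ and at most $2N$ vertices. One of these graphs must satisfy $\hom(F,G)\neq\hom(F,H)$. Hence $G\not\equiv_kH$.

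\textit{Step 4 (connectedness and size).} The edges $op_0$ and $op_d$ carry the vectors $b_1$ and $b_d$ at the hub. So two vertices of a fiber that agree in their first coordinate, or in their last coordinate, have at least $2^{d-1}$ common neighbors in $X_h$. Any two vertices of a fiber are linked in this way through a third, which can be chosen different from $a$. Every edge of the connected graph $Y$ lifts to an edge that avoids $a$. Hence $G$ and $H$ are connected.

They have $2^d|\Gamma|-1$ vertices, and this number tends to infinity with $g$. For the least admissible $g$, it is at most $2^dN^{O(g)}=\exp(O(\log^2(k+1)))$.
\end{proof}

\section{Discussion}

\paragraph{Subgraph GNNs.} Cotta, Morris and Ribeiro \cite{cotta} note that the representation of the intact graph can be used alongside those of the cards. The Descent Theorem shows that this extra input is not redundant at any order. A model that encodes each card separately with the power of $k$-WL misses distinctions that $k$-WL makes on the intact graph.

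\paragraph{The reconstruction conjecture.} Our cards are matched by $k$-WL equivalence, not by isomorphism, so the Kelly--Ulam conjecture is untouched. What is ruled out is a proof that recovers each level of the hierarchy from the same level on the cards. Theorems~\ref{thm:descent} and~\ref{thm:kelly} suggest a replacement for WL-Deck Separation in which the two dimensions trade places.

\begin{conjecture}
\label{conj:new}
If $G$ and $H$ have at least three vertices and $\Deck_{k+1}(G)=\Deck_{k+1}(H)$, then $G\equiv_kH$.
\end{conjecture}

This implies the reconstruction conjecture. We have proved only the fragment given by Theorem~\ref{thm:kelly}.

\paragraph{Open questions.}
\begin{enumerate}
\item \textbf{Does Theorem~\ref{thm:kelly} hold without a degree bound?} This is the fixed-pattern case of Conjecture~\ref{conj:new}.
\item \textbf{Are there counterexamples of order polynomial in $k$?} Our templates and fibers already have polynomial size. Only the group $\Gamma$ is larger.
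\item \textbf{What happens with two or more deletions?} Our matching exchanges one old missing vertex with one new one, and it does not extend directly.
\end{enumerate}

\section{Conclusion}

Vertex deletion was proposed in \cite{source} as a way to climb the WL hierarchy. In the worst case it does not even preserve the current level.

\begin{itemize}
\item \textbf{Descent Theorem:} for every $k\geq1$, the $k$-WL deck fails to determine the $k$-WL class, even on connected graphs of bounded degree.
\item \textbf{WL Kelly Lemma:} for fixed patterns in large graphs of bounded degree, one extra dimension on the cards repairs the loss.
\end{itemize}

\end{document}
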